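# Simple Private Noisy SGD Needs Smoothness: Lower Bounds for Every Single-Pass Schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

Without privacy, one pass of SGD estimates the minimizer of a strongly convex population risk at rate $1/n$, whether or not the Lipschitz losses are smooth. Roth and Avella Medina showed that on smooth, well-conditioned losses, one pass of Noisy SGD attains the optimal private rate $1/n+d/(\epsilon n^2)$. We show that no tuning and no better privacy accounting can remove their smoothness assumption. We study the last iterate under deterministic schedules with fixed disjoint batches, in dimension $d\ge3$, under $(\alpha,\epsilon)$-Rényi DP with fixed $\alpha$ and $\epsilon\le1$. On nonsmooth convex Lipschitz losses, the best worst-case squared error over all stepsizes, noise levels and batch sizes has order $\min\{1,\sqrt{d/\epsilon}/n\}$, provided $\epsilon d\gtrsim(\log\log n)^2$. This is the square root of the optimal privacy term. We also prove a lower bound for every condition number $\kappa$ and every cap on the batch size. For batches of size one, fixed $\epsilon$ and $(\log\log n)^2\lesssim d\le n$, it places the onset of the optimal rate at $n\asymp\kappa\log d$.

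## 1 Introduction

Stochastic convex optimization asks for the minimizer $\theta^\star$ of a population risk $\mathcal L_P(\theta)=\mathbb E[\ell(\theta,X)]$ over a convex set $\Theta\subseteq\mathbb R^d$, given $n$ i.i.d. records. Suppose that the loss components $\ell$ are convex with gradients bounded by $L/2$, and that $\mathcal L_P$ is $\mu$-strongly convex. One pass of stochastic gradient descent (SGD) then has mean squared error $O(L^2/(\mu^2n))$, and smoothness plays no role (Rakhlin et al., 2012). We measure all errors in units of $L^2/\mu^2$.

Roth and Avella Medina (2026) prove a private counterpart for $\nu_\ell$-smooth components. Write $\kappa=\nu_\ell/\mu$. If $n\gtrsim\kappa$, their Theorem 3.3 gives a single pass of Noisy SGD that satisfies $(\alpha,\epsilon)$-Rényi differential privacy (DP) and has error
$$
O\Big(\Big(\frac{\kappa}{n}\Big)^4+\frac1n+\frac{\alpha d}{\epsilon n^2}\Big).
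$$
They match the last two terms by a minimax lower bound for generalized linear models. Smoothness of the components enters through privacy amplification by iteration (Feldman et al., 2018, 2020), which requires stepsizes of at most $2/\nu_\ell$. Since this is only a sufficient condition for privacy, one might hope that a sharper analysis or a different schedule would remove the dependence on $\kappa$.

Earlier work gives evidence against this, but does not decide the question. Bassily et al. (2020) show that nonsmooth SGD trajectories can separate like the square root of the number of steps. Chien and Li (2025) and Bravo et al. (2025) extend amplification by iteration beyond smooth losses. The latter find that the technique gives no nontrivial amplification in the nondifferentiable case. Annamalai (2024) builds a loss for which the last iterate leaks as much as the whole trajectory, but that loss is not convex.

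The closest result is due to Menart and Nikolov (2025). They consider nonsmooth convex optimization in high dimension when every answer of the gradient oracle is $\rho$-zero-concentrated DP. With batches of size at most $b$, they prove that the gradient complexity grows by a factor $\sqrt{d/\rho}+d/(b\rho)$. Their bound covers general optimizers, but it assumes private intermediate gradients. Amplification by iteration is useful precisely because it avoids that assumption.

We show that the same two factors govern Noisy SGD when only its output has to be private. Let $d\ge3$, $\epsilon\le1$ and $\Lambda=\log\log(16n)$. Without smoothness, every private single-pass schedule has worst-case error at least of order
$$
\min\Big\{1,\ \frac{d}{\Lambda n},\ \frac{\sqrt{d/\epsilon}}{n}\Big\}.
$$
For fixed $\alpha$ and $\epsilon d\ge\Lambda^2$, this is attained by a schedule that could publish all its iterates. Hiding the iterates then gains at most a constant factor. For finite $\kappa$ and batches of size at most $b$, we prove the lower bound
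$$
e^{-Cn/\kappa}\min\Big\{1,\ \frac{d}{\Lambda n},\ \frac{d}{\epsilon bn}\Big\}.
$$
Thus, for constant batch sizes, the requirement $n\gtrsim\kappa$ belongs to the algorithm and not just to its analysis.

Stepsizes and noise levels may vary arbitrarily in both bounds. The schedule must be deterministic, the batches fixed and disjoint, and the output the last iterate. These are not minimax lower bounds: replacing gradient steps by proximal steps restores the optimal rate.

## 2 Preliminaries

Throughout, $d\ge3$, $\alpha\in[1,\infty)$ and $0<\epsilon\le1$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Unless stated otherwise, $\lesssim$ and $\gtrsim$ hide only such constants.

### 2.1 Rényi Differential Privacy

**Definition 2.1** (Mironov, 2017). An algorithm $\mathcal A$ is $(\alpha,\epsilon)$-Rényi DP if $D_\alpha(\mathcal A(x)\,\|\,\mathcal A(x'))\le\epsilon$ whenever the datasets $x,x'$ differ in one record. Here $D_\alpha$ is the Rényi divergence of order $\alpha$.

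Set $m:=\lfloor\epsilon^{-1/2}\rfloor$, so that $m^2\ge1/(4\epsilon)$. Monotonicity in $\alpha$, Pinsker's inequality and the triangle inequality give
$$
\operatorname{TV}(\mathcal A(x),\mathcal A(x'))\le m\sqrt{\epsilon/2}<0.8
\quad\text{if $x,x'$ differ in at most $m$ records.}\tag{1}
$$
Our lower bounds use privacy only through (1).

### 2.2 Population Risk Minimization

**Definition 2.2.** Fix $L,\mu>0$ and $\kappa\in[1,\infty]$. A *problem* consists of a compact convex set $\Theta\subset\mathbb R^d$, a point $\theta_0\in\Theta$, and convex components $\ell(\cdot,x):\mathbb R^d\to\mathbb R$ with a measurable choice of subgradients $\nabla\ell$, such that

- $\|\nabla\ell(\theta,x)\|\le L/2$ for all $\theta\in\Theta$ and all records $x$;
- if $\kappa<\infty$, then $\nabla\ell(\cdot,x)$ is $\kappa\mu$-Lipschitz.

A distribution $P$ of records is *admissible* if $\mathcal L_P$ is $\mu$-strongly convex on $\Theta$.

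### 2.3 Noisy Stochastic Gradient Descent

A *schedule* consists of a partition of $[n]$ into nonempty batches $B_1,\dots,B_K$ and numbers $\eta_k,\sigma_k\ge0$. Noisy SGD computes
$$
\theta_k=\Pi_\Theta\Big(\theta_{k-1}-\frac{\eta_k}{|B_k|}\sum_{i\in B_k}\nabla\ell(\theta_{k-1},x_i)+\xi_k\Big),
\qquad \xi_k\sim\mathcal N(0,s_k^2I_d),\quad s_k:=\eta_k\sigma_k,
$$
with independent $\xi_k$, and returns $\theta_K$. This is Algorithm 1 of Roth and Avella Medina (2026). We call the part of a step before noise and projection its *gradient map*.

**Definition 2.3.** A schedule is *private* if $\theta_K$ is $(\alpha,\epsilon)$-Rényi DP for every problem. For $b\in[n]$, let
$$
\mathcal R(\kappa,b):=\frac{\mu^2}{L^2}\,\inf\,\sup\,\mathbb E\|\theta_K-\theta^\star\|^2.
$$
The infimum is over private schedules with $\max_k|B_k|\le b$. The supremum is over problems and admissible distributions. The choice $b=n$ leaves the batch sizes unrestricted.

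Our upper bounds use the following form of amplification by iteration.

**Theorem 2.4** (Feldman et al., 2018, Theorem 22; see also Feldman et al., 2020, Theorem 3.1). *Consider two runs of $\theta_k=\Pi_\Theta(\phi_k(\theta_{k-1})+\xi_k)$ with the same initial distribution and nonexpansive maps $\phi_k$. Suppose the maps agree except at one step $k$, where they differ pointwise by at most $\Delta$. Then*
$$
D_\alpha(\theta_K\,\|\,\theta_K')\le\frac{\alpha\Delta^2}{2\sum_{j\ge k}s_j^2}.
$$

## 3 Lower Bounds for Private Parameter Estimation

We compare two bounds on the noise added near the end of the pass. Accuracy bounds this noise from above, and privacy bounds it from below. All proofs are in Appendix A.

### 3.1 Setting up the Analysis

By rescaling parameters and losses, we may take $\mu=1$ and $L=8$. One problem suffices for all the lower bounds. Write $\theta=(u,y,z)$ and set
$$
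\Theta=[-\tfrac18,\tfrac18]^2\times\{z\in\mathbb R^{d-2}:\|z\|\le1\},\qquad \theta_0=(0,0,e_1).
$$
A record is any convex function, with its subgradients, that meets the conditions of Definition 2.2. The loss is $\ell(\theta,x)=x(\theta)$.

Fix a schedule that is private for this problem. Let $R$ be its mean squared error, maximized over admissible distributions. The usual two-point bound for mean estimation, with losses $\frac12\|\theta-x\|^2$, gives $R\gtrsim1/n$.

Call step $k$ *long* if $\eta_k>1/4$. Given $T\ge1$, let $k_0$ be the largest index $k$ such that step $k$ is long or $\sum_{j\ge k}\eta_j\ge T$. If this index exists, define the *window* and its total noise variance by
$$
W:=\{k_0,\dots,K\},\qquad V:=\sum_{k\in W}s_k^2.
$$
The steps after $k_0$ are not long, and their stepsizes sum to less than $T$. On a quadratic loss, they can therefore remove only a limited part of the noise.

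**Lemma 3.1.** *If $R\le ce^{-8T}$, then the window exists and $V\le Ce^{4T}R/d$.*

### 3.2 Analysis of Privacy

Under Theorem 2.4, a record is protected by all the noise added after it is used. This protection can be lost when stepsizes exceed a constant multiple of $1/\kappa$. Later records can then read one bit of the iterate and preserve it until the end.

**Lemma 3.2.** *Let $A\subseteq W$ contain $N\ge1$ steps, and let $0<\delta\le\eta$ with $\kappa\delta\ge200$. Suppose that*

1. *$\eta_k\ge\eta$ and $m\eta_k/|B_k|\ge\delta$ for every $k\in A$;*
2. *the steps $k\in W$ with $k\le\min A$ and $\eta_k\ge1/\kappa$ have total stepsize at least $1/4$.*

*Then*
$$
V\gtrsim\min\Big\{N\delta^2,\ \frac{\min\{N\eta^2,1\}}{\Lambda}\Big\}.
$$

Changing $m$ records of one batch can move the iterate by $\delta$. The term $N\delta^2$ says that this shift has to be masked separately at a typical step of $A$. The second term is the cost of adding enough noise to destroy the stored bit.

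The proof uses Huber losses in the two coordinates $(u,y)$. The bit is the sign of $u$, and repeated overshooting in $y$ pushes $|u|$ outwards. The square-root growth is that of the instability examples of Bassily et al. (2020). Here it must survive noise that is distributed over the steps in an arbitrary way.

A weighted pigeonhole argument finds a suitable set $A$ in any schedule, without a logarithmic loss. Put $\gamma:=\max\{1/n,200/\kappa\}$.

**Lemma 3.3.** *Let $\bar b\ge1$. Suppose that $W$ contains no long step, and that its steps with $|B_k|\le\bar b$ and $\eta_k\ge\gamma|B_k|$ have total stepsize at least $2$. Then*
$$
V\gtrsim\min\Big\{\frac1{\Lambda n},\ \frac1{\epsilon\bar bn}\Big\}.
$$

The steps with $\eta_k<\gamma|B_k|$ have total stepsize at most $n\gamma$. Choosing $T$ slightly larger than this and combining Lemmas 3.1 and 3.3 gives our first main result.

**Theorem 3.4.** *For every $\kappa\in[1,\infty]$ and $b\in[n]$,*
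$$
\mathcal R(\kappa,b)\gtrsim e^{-Cn/\kappa}\min\Big\{1,\ \frac d{\Lambda n},\ \frac d{\epsilon bn}\Big\}.
$$

**Remark.** The population risks used in this proof have Hessian $\mu I_d$. Components with a large smoothness constant appear only in the datasets that test privacy. Hence, for constant batch sizes, even a perfectly conditioned population risk cannot substitute for smooth components.

### 3.3 Analysis without Smoothness

Theorem 3.4 weakens as the batches grow. Large batches, however, mean few steps, and those steps must be large. To show that large steps are inaccurate, put $x=u+1/8\in[0,1/4]$ and consider
$$
f_\lambda(\theta)=\max\{|y|,\ 2|y|-\lambda x\}+\tfrac12\big(x^2+y^2+\|z\|^2\big).\tag{2}
$$
This function has a narrow valley $|y|\le\lambda x$. A step of size $\eta\gg\lambda^2$ throws the iterate out of the valley, and returning takes total stepsize of order $\eta$. Meanwhile the gradient pushes $x$ towards $\lambda$, away from the minimizer. Mixing large steps with small ones does not avoid this bias.

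**Lemma 3.5.** *Let $\kappa=\infty$ and $0<\lambda\le1/4$, and suppose the window exists. If step $k_0$ is long or $\sum_{k\in W}(\eta_k-2\lambda^2)_+\ge1$, then $R+V\gtrsim e^{-8T}\lambda^2$.*

An accurate schedule must therefore rely on steps of size $O(R)$. This allows us to apply Lemma 3.3 with $\bar b\asymp nR$. Together with Lemma 3.1, it gives
$$
\frac Rd\gtrsim\min\Big\{\frac1{\Lambda n},\ \frac1{\epsilon n^2R}\Big\}.
$$
Solving for $R$ produces the square root in our second main result.

**Theorem 3.6.** *Without smoothness, and with unrestricted stepsizes, noise levels and batch sizes,*
$$
\mathcal R(\infty,n)\gtrsim\min\Big\{1,\ \frac d{\Lambda n},\ \frac{\sqrt{d/\epsilon}}{n}\Big\}.
$$

**Remark.** Both theorems also bound the excess population risk, which is at least $\frac\mu2\|\theta_K-\theta^\star\|^2$. By (1), they also hold under approximate $(\varepsilon_0,\delta_0)$-DP whenever $e^{\varepsilon_0}-1+\delta_0\le\sqrt{\epsilon/2}$.

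## 4 Tightness

The next theorem, proved in Appendix B, supplies upper bounds for comparison. Its ingredients are known. Part (a) is the usual analysis of minibatch Noisy SGD. Part (b) combines it with constant and then decaying stepsizes, as in Stich (2019), and with the noise schedule of Roth and Avella Medina (2026). Proximal steps, used in part (c), are a standard way to handle nonsmooth losses under privacy (see, e.g., Bassily et al., 2019).

**Theorem 4.1.** *Let $\kappa\in[1,\infty]$ and $b\in[n]$.*

*(a) A schedule that remains private when all iterates are released gives*
$$
\mathcal R(\kappa,b)\lesssim\min\Big\{1,\ \frac bn+\frac{\alpha d}{\epsilon bn}\Big\}.
$$

*(b) If $b\le\sqrt{d/\epsilon}$, then*
$$
\mathcal R(\kappa,b)\lesssim\frac1n+\frac{\alpha d}{\epsilon n^2}+e^{-cn/\kappa}\min\Big\{1,\ \frac{\alpha d}{\epsilon bn}\Big\}.
$$

*(c) If gradient maps are replaced by exact proximal maps, a private single pass with batches of size one has error $O\big(\frac1n+\frac{\alpha d}{\epsilon n^2}\big)$, even for $\kappa=\infty$.*

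Combining this with Section 3 gives the following rates.

**Corollary 4.2.** *Allow constants to depend on $\alpha$.*

1. *If $\epsilon d\ge\Lambda^2$, then $\mathcal R(\infty,n)\asymp\min\{1,\sqrt{d/\epsilon}/n\}$.*
2. *If $\kappa\ge n$ and $b\in[n]$ satisfies $\Lambda/\epsilon\le b\le\sqrt{d/\epsilon}$, then $\mathcal R(\kappa,b)\asymp\min\{1,d/(\epsilon bn)\}$.*
3. *Let $\epsilon$ be fixed as well, and let $\Lambda^2\le d\le n$. Then $\mathcal R(\kappa,1)\asymp1/n$ if $n\ge C\kappa\log d$, whereas $\mathcal R(\kappa,1)\gtrsim d^{1/4}/n$ if $n\le c\kappa\log d$.*

**Example 4.3.** Take $\alpha=2$, $\epsilon=1$ and $d=n$. On smooth, well-conditioned losses, Noisy SGD has error of order $1/n$. On nonsmooth losses, the best schedule has error of order $1/\sqrt n$. With batches of size one, the error is at least of order $1/\log\log n$, and this is already true for smooth losses with $\kappa=n$.

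Our bounds do not determine the rate when $\epsilon d<\Lambda^2$. They also do not determine it for finite $\kappa$ with batches much larger than $\sqrt{d/\epsilon}$, because Lemma 3.5 uses a nonsmooth population risk. Randomly shuffled batches and multiple passes are outside our model.

## References

Annamalai, M. S. M. S. (2024). It's our loss: No privacy amplification for hidden state DP-SGD with non-convex loss. arXiv:2407.06496.

Bassily, R., Feldman, V., Guzmán, C. and Talwar, K. (2020). Stability of stochastic gradient descent on nonsmooth convex losses. *NeurIPS*.

Bassily, R., Feldman, V., Talwar, K. and Thakurta, A. (2019). Private stochastic convex optimization with optimal rates. *NeurIPS*.

Bravo, M., Flores-Mella, J. P. and Guzmán, C. (2025). Mixing times and privacy analysis for the projected Langevin algorithm under a modulus of continuity. arXiv:2501.04134.

Chien, E. and Li, P. (2025). Convergent privacy loss of Noisy-SGD without convexity and smoothness. arXiv:2410.01068.

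Feldman, V., Koren, T. and Talwar, K. (2020). Private stochastic convex optimization: Optimal rates in linear time. *STOC*.

Feldman, V., Mironov, I., Talwar, K. and Thakurta, A. (2018). Privacy amplification by iteration. *FOCS*.

Menart, M. and Nikolov, A. (2025). On the gradient complexity of private optimization with private oracles. arXiv:2511.13999.

Mironov, I. (2017). Rényi differential privacy. *CSF*.

Rakhlin, A., Shamir, O. and Sridharan, K. (2012). Making gradient descent optimal for strongly convex stochastic optimization. *ICML*.

Roth, V. and Avella Medina, M. (2026). Simple private Noisy SGD is minimax-optimal under population strong convexity. arXiv preprint.

Stich, S. U. (2019). Unified optimal analysis of the (stochastic) gradient method. arXiv:1907.04232.

## A Proofs of Section 3

Since $\Theta$ is a product, the projection acts separately on $u$, $y$ and $z$.

### A.1 Proof of Lemma 3.1

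Let every record be $\frac12\|\theta\|^2$, so that $\theta^\star=0$. In this proof, $\xi_k$ denotes the $z$-block of the noise, of dimension $d'=d-2\ge d/3$. Then $z_k=\Pi((1-\eta_k)z_{k-1}+\xi_k)$.

If the window does not exist, put $k_0=0$ and $V=\infty$. With $p=e^{-2T}$, we have
$$
\pi_k:=\prod_{j>k}(1-\eta_j)\in[p,1]\qquad\text{for }k\ge k_0.
$$
Let $k_1$ be the smallest $k\ge k_0$ with $d'\sum_{j>k}s_j^2\le p^2/16$, and put $M_k=\sum_{j>k}\pi_j\xi_j$. Kolmogorov's inequality, applied in reverse time, shows that with probability at least $3/4$,
$$
\max_{k\ge k_1}\|M_k\|\le p/2.\tag{3}
$$

Suppose first that $\|z_k\|=1$ for some $k\ge k_1$, and take the last such $k$. No projection acts afterwards, so $z_K=\pi_kz_k+M_k$. Under (3), $\|z_K\|\ge p/2$. This case always applies when $k_1=0$, since $\|z_0\|=1$.

Otherwise, $k_1\ge1$ and no projection acts from step $k_1$ on. Then $z_K$ equals
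$$
\tilde z:=\pi_{k_1}(1-\eta_{k_1})z_{k_1-1}+\sum_{j\ge k_1}\pi_j\xi_j.
$$
Given $z_{k_1-1}$, the vector $\tilde z$ is an isotropic Gaussian. By the choice of $k_1$, its total variance is at least $p^2\min\{p^2/16,d'V\}$. By Anderson's inequality, $\|\tilde z\|^2$ exceeds a small constant times this variance with probability at least $3/4$.

Combining the two cases gives $\|z_K\|^2\gtrsim\min\{p^4,p^2dV\}$ with probability at least $1/2$. Hence $R\gtrsim\min\{p^4,p^2dV\}$, which implies the lemma. ∎

### A.2 Proof of Lemma 3.2

Suppose that
$$
V\le c_0\min\Big\{N\delta^2,\ \frac{\min\{N\eta^2,1\}}\Lambda\Big\}\tag{4}
$$
for a sufficiently small absolute constant $c_0$. We construct two datasets that violate (1). Only the coordinates $(u,y)$ are used, so noise vectors in this proof lie in $\mathbb R^2$. Every record not specified below is the zero function.

Let $H_r$ be the even Huber function with derivative $\max\{-r,\min\{t,r\}\}$ at $t$. Put
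$$
\omega=\frac{\min\{\eta,N^{-1/2}\}}{2000},\qquad h=\min\{1,\delta/\omega\},\qquad \beta=10^{-3}.
$$

**Step 1: Choosing a batch with little noise nearby.** Write $A=\{a_1<\dots<a_N\}$, $a_0=k_0$ and $a_{N+1}=K+1$. For $0\le i\le N$, *gap $i$* consists of the steps $a_i\le k<a_{i+1}$. Let $v_i$ be the sum of $s_k^2$ over this gap.

There is an index $j\in[N]$ such that
$$
\sum_{i\in I}v_i\le\frac{3V}{N}|I|\quad\text{for every integer interval }I\subseteq\{0,\dots,N\}\text{ containing }j.\tag{5}
$$
Otherwise the intervals violating this inequality would cover $[N]$. A minimal subcover contains each point at most twice, so summing over it would give $2V>3V$.

**Step 2: A likely event for the noise.** Measure noise in units of $\omega$, and let $\zeta_i$ be the sum of the noise vectors in gap $i$. For integers $t\ge1$, let $I_t=\{0\le i\le N:|i-j|\le t\}$. Let $\mathcal G$ be the event that the following hold.

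- **(G1)** For every $t$, every sum of consecutive noise vectors within the gaps $I_t$ has norm at most $\beta\sqrt t$.
- **(G2)** For every $t$, $\sum_{i\in I_t}\|\zeta_i\|^2\le\beta^2t$.
- **(G3)** $\|\zeta_j\|\le h/2$.

Put $\varsigma=3V/(N\omega^2)$. By (4), $\varsigma\le Cc_0\min\{h^2,1/\Lambda\}$. By (5), the noise in the gaps $I_t$ has total variance at most $3\varsigma t$ per coordinate.

Since $I_N$ contains all gaps, it suffices to verify (G1) and (G2), with $\beta/2$ in place of $\beta$, for the powers of two up to $2N$. There are at most $2e^\Lambda$ of these. For each one, (G1) fails with probability at most $Ce^{-c/\varsigma}$, by the maximal inequality for Gaussian sums. The same holds for (G2), because a nonnegatively weighted sum $Q$ of squared standard Gaussians satisfies $\mathbb E e^{Q/(4\mathbb EQ)}\le\sqrt2$ by Jensen's inequality.

By Markov's inequality, (G3) fails with probability at most $8\varsigma/h^2$. Hence $\mathbb P(\mathcal G)\ge0.9$ for small $c_0$. The rest of the proof is deterministic on $\mathcal G$.

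**Step 3: Centering the iterate and writing a bit.** Consider the steps $k\in W$ with $k\le a_j$, $\eta_k>0$ and $\eta_k\ge1/\kappa$. They include $a_1,\dots,a_j$. At each of them, let every record be
$$
\big(H_{\eta_k}(u)+H_{\eta_k}(y)\big)/\eta_k.
$$
This function is $\kappa$-smooth and has gradient norm at most $\sqrt2$. Its gradient map moves each coordinate towards zero by $\eta_k$, stopping at zero.

We claim that the map at step $a_j$ returns $(0,0)$. Suppose instead that it returns a positive coordinate; the negative case is symmetric. Follow this coordinate through the window, recording its initial value and its value after each gradient map and each projection. A centering map with positive output has subtracted its full stepsize. A projection with positive output has not increased the coordinate.

If all recorded values are positive, assumption 2 and (G1) bound the last one by $\frac18-\frac14+\beta\omega\sqrt N<0$. Otherwise, consider the last nonpositive value. Let $t\ge1$ be the number of steps among $a_1,\dots,a_j$ whose gradient maps come after it. The noise added since then lies in gaps $j-t,\dots,j-1$. The last value is therefore at most $\beta\omega\sqrt t-t\eta<0$. Both cases are contradictions, which proves the claim.

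Now add a linear term $\pm\varrho u$ to $\min\{m,|B_{a_j}|\}$ records of $B_{a_j}$. By assumption 1 and $h\omega\le\delta\le\eta$, we can choose $\varrho\le1$ so that the gradient map returns $(\mp h\omega,0)$. The modified records have gradient norm at most $\sqrt2+1<4$. The two signs define our two datasets, which agree everywhere else.

**Step 4: Preserving the bit.** From now on, measure $(u,y)$ in units of $\omega$. To *apply* a convex function $F$ at a step $k\in A$, set every record of $B_k$ equal to $\omega^2\eta_k^{-1}F(\cdot/\omega)$. In the new units, the gradient map is $v\mapsto v-\nabla F(v)$.

Every $F$ below has gradient norm at most $100$ and is $(200/h)$-smooth. The corresponding record has gradient norm at most $100\omega/\eta\le1$. Its smoothness constant is at most $200/(h\eta)\le200/\delta\le\kappa$, so it is a valid record.

Every $F$ is also even, and $\mathcal G$ is invariant under negating the noise. It therefore suffices to show that, starting from $(-h,0)$, the final sign of $u$ is the same throughout $\mathcal G$. The other dataset then gives the opposite sign. We ignore projections for now and justify this in Step 5.

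After gap $j$, (G3) gives $u\in[-3h/2,-h/2]$. If $j=N$, the final sign is negative and we are done. Otherwise, apply $(200/h)H_{h/2}(u)$ at step $a_{j+1}$. This adds $100$ to $u$. After gap $j+1$, we have $u\ge98$ and $|y|\le1$.

Group the remaining steps of $A$ into consecutive triples, called *cycles* and numbered $t=100,101,\dots$. At most two steps are left over. With $q_t=t^{-1/2}$, cycle $t$ applies in order
$$
H_{42}(y),\qquad 20H_1(y-q_tu),\qquad 20H_1(y-2q_tu).
$$
Let $(u_t,y_t)$ be the state before cycle $t$, and let $w_t$ be the sum of $\|\zeta_i\|$ over its three gaps. Call the cycle *good* if $|y_t|\le42$ and $w_t\le1$, and *bad* otherwise.

In any cycle, the three maps change $u$ by at most $60q_t$. In a good cycle with $3\le q_tu_t\le7$, they increase $u$ by exactly $20q_t$:

- The first map sets $y=0$.
- Before the second, $y-q_tu\le1-2.9\le-1$. So it adds $20$ to $y$ and subtracts $20q_t$ from $u$.
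- Before the third, $y-2q_tu\ge19-14.2\ge1$. So it adds $40q_t$ to $u$.

Next we count bad cycles. Put $e_t=(|y_t|-42)_+$, so that $e_{100}=0$. The first map of a cycle leaves $|y|=e_t$, and the other two change $y$ by at most $40$ in total. Hence $e_{t+1}\le(e_t+w_t-2)_+$. Since $2-w\ge1-w^2$ for all $w$, this implies
$$
\mathbf 1\{e_{t+1}>0\}\le e_t-e_{t+1}+w_t^2.
$$
Also $\mathbf 1\{w_t>1\}\le w_t^2$. The gaps of the cycles before $t$ lie in $I_{3t}$. By (G2), the number of bad cycles before $t$ is thus at most
$$
2\sum_{s<t}w_s^2\le6\sum_{i\in I_{3t}}\|\zeta_i\|^2\le18\beta^2t.
$$
The sum of $s^{-1/2}$ over any $M$ distinct positive integers is at most $2\sqrt M$. Therefore
$$
\sum_{\text{bad }s<t}q_s\le9\beta\sqrt t.\tag{6}
$$

We claim that $u_t\ge3\sqrt t$ for all $t$, including the state after the last cycle. Suppose $t$ is the first index where this fails. Let $r<t$ be the last index with $u_r\ge7\sqrt r$, which exists because $u_{100}\ge98$. Every cycle $s$ with $r<s<t$ has $3\le q_su_s\le7$. Treating cycle $r$ as bad, and using (6) and (G1), we obtain
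$$
\begin{aligned}
u_t&\ge7\sqrt r+20\sum_{s=r}^{t-1}q_s-80q_r-720\beta\sqrt t-\beta\sqrt{3t}\\
&\ge7\sqrt t-8-\sqrt t\ \ge\ 5\sqrt t.
\end{aligned}
$$
Here we used $\sum_{s=r}^{t-1}q_s\ge2(\sqrt t-\sqrt r)$ and $r\ge100$. This contradiction proves the claim.

If $t$ indexes the state after the last cycle, the leftover gaps lie in $I_{3t}$ and change $u$ by at most $\beta\sqrt{3t}$. So the final value of $u$ is positive.

**Step 5: No projection acts in Step 4.** Along the unprojected trajectory,
$$
|u|\le101+60\sum_tq_t+\beta\sqrt N\le250\sqrt N.
$$
Before the cycles begin, $|y|\le1$. At any later time, consider the most recent cycle that began with $y\le42$. Its first map leaves $y\le0$, and its other maps add at most $40$. In each subsequent cycle, the first map subtracts $42$ and the others add at most $40$. Thus $y\le40+\beta\sqrt N$, and symmetrically $-y\le40+\beta\sqrt N$. Since $250\sqrt N\,\omega\le1/8$, the trajectory stays in $[-\frac18,\frac18]^2$ in the original units.

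The two datasets differ in at most $m$ records. Under each, the final sign of $u$ identifies the dataset with probability at least $0.9$. The total variation distance between the outputs is thus at least $0.8$, contradicting (1). ∎

### A.3 Proof of Lemma 3.3

Among the steps in the hypothesis, reserve the shortest initial sequence with total stepsize at least $1/4$. Its total is at most $1/2$, and each of its steps has $\eta_k\ge\gamma\ge1/\kappa$. It supplies assumption 2 of Lemma 3.2.

The remaining steps have total stepsize at least $1$. For integers $i,l\ge0$ with $2^i\le\bar b$, put such a step in class $(i,l)$ if
$$
2^i\le|B_k|<2^{i+1}\qquad\text{and}\qquad 2^l\gamma\le\eta_k/|B_k|<2^{l+1}\gamma.
$$
The weights $2^{-l}(2^{-i}+2^i/\bar b)$ sum to at most $8$. So some class $A$ has total stepsize at least one eighth of its weight. For this class, set
$$
N=|A|,\qquad \eta=2^{i+l}\gamma,\qquad \delta=\min\{\eta,m2^l\gamma\}.
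$$
Assumption 1 of Lemma 3.2 holds, and $\kappa\delta\ge\kappa\gamma\ge200$. Every step in $A$ has $\eta_k<4\eta$, so
$$
N\eta\ge2^{-l-5}\big(2^{-i}+2^i/\bar b\big).
$$
Consequently,
$$
N\eta^2\ge\frac{\gamma}{32}\ge\frac1{32n},
\qquad
N(m2^l\gamma)^2=N\eta\cdot m^22^{l-i}\gamma\ge\frac{m^2\gamma}{32\bar b}\ge\frac1{128\,\epsilon\bar bn}.
$$
Lemma 3.2 now gives the result. ∎

### A.4 Proof of Theorem 3.4

If $\kappa<4$, the claim follows from $R\gtrsim1/n\ge e^{-4n/\kappa}$. So let $\kappa\ge4$ and take $T=n\gamma+5\le6+200n/\kappa$. If $R>ce^{-8T}$, we are done. Otherwise, Lemma 3.1 shows that the window exists and $R\gtrsim e^{-4T}dV$. It remains to prove
$$
V\gtrsim\min\Big\{\frac1{\Lambda n},\ \frac1{\epsilon bn}\Big\}.\tag{7}
$$

If step $k_0$ is not long, the window has total stepsize at least $T$. Its steps with $\eta_k\ge\gamma|B_k|$ therefore have total stepsize at least $5$. Lemma 3.3 with $\bar b=b$ gives (7).

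If step $k_0$ is long, let every record of $B_{k_0}$ be $u^2/(2\eta_{k_0})$, and add $\pm u/(16\eta_{k_0})$ to $\min\{m,|B_{k_0}|\}$ of them. These records are $4$-smooth and have gradient norm at most $1$ on $\Theta$. Let all other records be zero. The gradient map at step $k_0$ sends $u$ to $\mp h$, where
$$
h=\tfrac1{16}\min\{1,m/|B_{k_0}|\}.
$$
Suppose $V\le h^2/10$. By Kolmogorov's inequality, with probability at least $0.9$ all partial sums of the noise in $u$ from step $k_0$ on are smaller than $h$ in absolute value. Then no projection acts on $u$ and its sign is preserved, contradicting (1). Hence $V\gtrsim\min\{1,1/(\epsilon b^2)\}$, which implies (7) because $b\le n$. ∎

### A.5 Proof of Lemma 3.5

Let every record be the function $f_\lambda$ in (2). It is $1$-strongly convex, with minimizer $x=y=0$, $z=0$. With the convention $\operatorname{sgn}(0)=1$, choose the $(x,y)$-part of its subgradient as
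$$
\begin{cases}
(x-\lambda,\ 2\operatorname{sgn}(y)+y)&\text{if }|y|>\lambda x,\\
(x,\ \operatorname{sgn}(y)+y)&\text{if }|y|\le\lambda x.
\end{cases}
$$
The full subgradient has norm at most $4$ on $\Theta$, and its $y$-coordinate has absolute value in $[1,3]$. In this proof, $\xi_k$ denotes the noise in $(x,y)$.

We track the convex, $2$-Lipschitz potential
$$
\Phi(x,y)=x+\frac\lambda6\big(|y|-\lambda^2\big)_+.
$$
It is nonnegative on $\Theta$ and vanishes at the minimizer. Let $(x',y')$ be the image of $(x,y)$ under a gradient map with stepsize $\eta\le1/4$. We claim that
$$
\Phi(x',y')\ge(1-2\eta)\Phi(x,y)+\frac\lambda6(\eta-2\lambda^2)_+.\tag{8}
$$

If $|y|\le\lambda^2$, then $x'\ge(1-\eta)x$ and $|y'|\ge\eta-\lambda^2$, which gives (8).

If $|y|>\lambda^2$, then $x'\ge(1-2\eta)x+\eta\lambda$. This is immediate when $|y|>\lambda x$. When $|y|\le\lambda x$, it follows from $x'=(1-\eta)x$ and $x>\lambda$. Moreover $|y'|\ge|y|-3\eta$. Hence $\Phi(x',y')\ge(1-2\eta)\Phi(x,y)+\eta\lambda/2$, which again gives (8).

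By convexity, adding $\xi_k$ changes $\Phi$ by at least $\Delta_k$, the inner product of $\xi_k$ with a subgradient of $\Phi$ at $(x',y')$. The $\Delta_k$ are martingale differences with conditional variances at most $4s_k^2$.

The projection either does not decrease $\Phi$, or ends at a point with $x=1/4$ or $|y|=1/8$. At such a point $\Phi\ge\lambda/96$. Writing $\Phi_k$ for the potential at $\theta_k$, every step that is not long therefore satisfies
$$
\Phi_k\ge\min\Big\{\frac\lambda{96},\ (1-2\eta_k)\Phi_{k-1}+\frac\lambda6(\eta_k-2\lambda^2)_++\Delta_k\Big\}.\tag{9}
$$
If step $k_0$ is long, its gradient map gives $|y'|\ge\frac14-\frac18=\frac18$. In that case $\Phi_{k_0}\ge\lambda/96-\|\xi_{k_0}\|$.

For $k\in W$, put $\pi_k=\prod_{j>k}(1-2\eta_j)\in[e^{-4T},1]$. Unroll (9) from the last step in $W$ that is long or at which the first entry attains the minimum. If there is no such step, unroll through all of $W$, using $\Phi_{k_0-1}\ge0$ and $\sum_{k\in W}(\eta_k-2\lambda^2)_+\ge1$. Either way,
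$$
\Phi_K\ge\frac{e^{-4T}\lambda}{96}-\|\xi_{k_0}\|-\max_{k\in W}\Big|\sum_{j\ge k}\pi_j\Delta_j\Big|.
$$
Each sum in the maximum is a difference of two partial sums of the martingale started at $k_0$. By Doob's inequality, the last two terms have expectation at most $C\sqrt V$. Since $\mathbb E\Phi_K\le2\sqrt R$, we conclude that $e^{-4T}\lambda\lesssim\sqrt R+\sqrt V$. ∎

### A.6 Proof of Theorem 3.6

Here $\gamma=1/n$, and we take $T=6$. We may assume that $R$ is below a small absolute constant. By Lemma 3.1, the window exists and $V\lesssim R/d$.

Choose $\lambda^2=C_1R$, with $C_1$ so large that the conclusion of Lemma 3.5 fails. Since $R$ is small, $\lambda\le1/4$. It follows that step $k_0$ is not long and that $\sum_{k\in W}(\eta_k-2\lambda^2)_+<1$.

The window thus has total stepsize at least $6$. Steps with $\eta_k>4\lambda^2$ contribute less than $2$, and steps with $\eta_k<|B_k|/n$ contribute at most $1$. The other steps contribute at least $3$, and each satisfies
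$$
1\le|B_k|\le n\eta_k\le4C_1nR=:\bar b.
$$
Lemma 3.3 gives
$$
\frac Rd\gtrsim V\gtrsim\min\Big\{\frac1{\Lambda n},\ \frac1{\epsilon n^2R}\Big\}.
$$
Therefore $R\gtrsim d/(\Lambda n)$ or $R^2\gtrsim d/(\epsilon n^2)$. ∎

## B Proofs of Section 4

### B.1 Proof of Theorem 4.1

Keep $\mu=1$ and $L=8$, but consider an arbitrary problem and admissible distribution. Let $E_k=\mathbb E\|\theta_k-\theta^\star\|^2$.

The expected subgradient $g(\theta)$ is a subgradient of $\mathcal L_P$. Strong convexity gives $\langle g(\theta),\theta-\theta^\star\rangle\ge\|\theta-\theta^\star\|^2$. In particular, $\|\theta-\theta^\star\|\le4$ on $\Theta$, so $E_k\le16$ for every schedule. Since the projection is nonexpansive and each batch is fresh,
$$
E_k\le(1-2\eta_k)E_{k-1}+\eta_k^2(16+d\sigma_k^2).\tag{10}
$$
Take $\eta_k=2/(k+\tau)$ with $\tau\ge3$. Bernoulli's inequality gives $1-2\eta_k\le\big(\frac{k+\tau-1}{k+\tau}\big)^4$, so (10) telescopes to
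$$
(K+\tau)^4E_K\le\tau^4E_0+4\sum_{k=1}^K(k+\tau)^2(16+d\sigma_k^2).\tag{11}
$$

**(a)** Use $K=\lfloor n/b\rfloor$ batches of size $b$, and give any leftover records stepsize zero. Take $\tau=3$ and $\sigma_k^2=\alpha L^2/(2\epsilon b^2)$. Each record enters at most one Gaussian mechanism, of sensitivity $L/b$, so the whole trajectory is $(\alpha,\epsilon)$-Rényi DP. By (11),
$$
E_K\lesssim\frac1K\Big(1+\frac{\alpha d}{\epsilon b^2}\Big)\lesssim\frac bn+\frac{\alpha d}{\epsilon bn}.
$$

**(b)** The assumption on $b$ gives $b/n\le d/(\epsilon bn)$. So part (a) suffices if $n<12\kappa$. Otherwise, put $n'=\lfloor n/3\rfloor$ and $\tau=\lceil\kappa\rceil+3$, and run three phases.

First, apply part (a) to $n-2n'$ records, with batch size $\min\{b,n-2n'\}\ge b/3$. The resulting error is $E^{(1)}\lesssim\min\{1,\alpha d/(\epsilon bn)\}$.

Second, take $n'$ single-record steps of size $2/\tau$ without noise. By (10), the error becomes
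$$
E^{(2)}\le e^{-4n'/\tau}E^{(1)}+16/\tau.
$$

Third, restart the step count and take $n'$ single-record steps with $\eta_k=2/(k+\tau)$ and
$$
s_k^2=\frac{\alpha L^2}{\epsilon}\big(\eta_k^2-\eta_{k+1}^2\big),\qquad \eta_{n'+1}:=0.\tag{12}
$$
Then $\sigma_k^2\lesssim\alpha/(\epsilon(k+\tau))$ for $k<n'$, and $\sigma_{n'}^2\lesssim\alpha/\epsilon$. By (11), the final error is at most
$$
\Big(\frac{\tau}{n'+\tau}\Big)^4E^{(2)}+C\Big(\frac1n+\frac{\alpha d}{\epsilon n^2}\Big)
\lesssim e^{-cn/\kappa}E^{(1)}+\frac1n+\frac{\alpha d}{\epsilon n^2}.
$$

Records of the first phase are private by part (a) and post-processing. In the other two phases, all stepsizes are at most $2/\kappa$, so the gradient maps are nonexpansive. Changing one record changes one map by at most $L$ times its stepsize. In the third phase, $\sum_{j\ge k}s_j^2=\alpha L^2\eta_k^2/\epsilon$. The stepsize of the second phase is at most $5/4$ times the first stepsize of the third. Theorem 2.4 therefore bounds the divergence for any of these records by $(5/4)^2\epsilon/2\le\epsilon$.

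**(c)** Use the maps
$$
\phi_k(\theta)=\arg\min_{\theta'\in\Theta}\Big\{\ell(\theta',x_k)+\frac{\|\theta'-\theta\|^2}{2\eta_k}\Big\}.
$$
Proximal maps of convex functions are nonexpansive. For $\theta,\vartheta\in\Theta$, strong convexity of the minimized function gives
$$
\|\phi_k(\theta)-\vartheta\|^2\le\|\theta-\vartheta\|^2-\|\phi_k(\theta)-\theta\|^2-2\eta_k\big(\ell(\phi_k(\theta),x_k)-\ell(\vartheta,x_k)\big).\tag{13}
$$
The components are $4$-Lipschitz on $\Theta$. Taking $\vartheta=\theta$ in (13) shows that $\|\phi_k(\theta)-\theta\|\le4\eta_k$. So changing a record changes its map by at most $L\eta_k$.

Taking $\vartheta=\theta^\star$ in (13), and using the Lipschitz property together with $8\eta_kt-t^2\le16\eta_k^2$, gives
$$
\|\phi_k(\theta)-\theta^\star\|^2\le\|\theta-\theta^\star\|^2-2\eta_k\big(\ell(\theta,x_k)-\ell(\theta^\star,x_k)\big)+16\eta_k^2.
$$
Since $\mathcal L_P(\theta)-\mathcal L_P(\theta^\star)\ge\frac12\|\theta-\theta^\star\|^2$, inequality (10) holds with $1-\eta_k$ in place of $1-2\eta_k$.

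Choose $\eta_k=4/(k+3)$ and the noise (12) with $n'=n$. Then (11) holds with $\tau=3$ and with $16$ in place of the factor $4$. This gives the stated error, and Theorem 2.4 gives privacy. ∎

### B.2 Proof of Corollary 4.2

For part 1, the condition $\epsilon d\ge\Lambda^2$ implies $d/(\Lambda n)\ge\sqrt{d/\epsilon}/n$. Combine Theorem 3.6 with Theorem 4.1(a) for $b=\min\{n,\lfloor\sqrt{d/\epsilon}\rfloor\}$.

For part 2, we have $e^{-Cn/\kappa}\ge e^{-C}$ and $b/n\le d/(\epsilon bn)\le d/(\Lambda n)$. Combine Theorem 3.4 with Theorem 4.1(a).

For part 3, suppose first that $n\ge C\kappa\log d$. The exponential factor in Theorem 4.1(b) is then at most $1/d$, so $\mathcal R(\kappa,1)\lesssim1/n$. This matches the two-point bound in Section 3.1. If instead $n\le c\kappa\log d$, the exponential factor in Theorem 3.4 is at least $d^{-1/4}$. The minimum in that theorem equals $d/(\Lambda n)\ge\sqrt d/n$, so $\mathcal R(\kappa,1)\gtrsim d^{1/4}/n$. ∎
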